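\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\codim}{\operatorname{codim}}
\newenvironment{prf}{\noindent\textbf{Proof.} }{\hfill$\square$\bigskip}
\begin{document}

\begin{center}
\textbf{SINGULAR POINTS OF DERIVABLE SETS AND OF DIRECTIONALLY DIFFERENTIABLE LIPSCHITZ MAPS IN SEPARABLE BANACH SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract: }We determine the sets on which an everywhere directionally differentiable Lipschitz map, defined on a separable Banach space, can fail to be G\^{a}teaux differentiable. They are exactly the $F_\sigma$ sets covered by countably many Lipschitz hypersurfaces which are derivable, i.e., whose Bouligand and Ursescu tangent cones agree everywhere. A similar characterization is proved in every finite codimension and, in finite dimensions, for semismooth maps. It follows that the singular strata of a closed, everywhere derivable subset of $\R^n$ lie on countably many derivable surfaces of the expected dimension. For perturbation maps we deduce a transversality theorem which needs no smoothness or definability. In particular, in dimension at least two, the solution map of the obstacle problem is G\^{a}teaux differentiable at all the points of a generic translate of any Lipschitz family of loads with finitely many parameters.}

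\section{Introduction}

The calculus of tangent sets developed by Durea and Strugariu \cite{DS} rests on two hypotheses. The first one is metric subregularity, which replaces the compactness conditions of earlier works. The second one is derivability, that is, the equality of the Bouligand and Ursescu tangent cones. For graphs of set-valued maps this is the proto-differentiability of Rockafellar \cite{Roc}, and for Lipschitz maps with finite dimensional range it is the usual directional differentiability. The rules in \cite{DS} and their later developments \cite{MM,MMS1,MMS2} show that many constraint sets and subdifferential maps have this property.

The derivatives computed in this way are in general not linear. It is then natural to ask where they can be nonlinear, and in how many directions. For semialgebraic data the answer is given by a stratification. For continuous convex functions on a separable Banach space it is given by a theorem of Zaj\'{\i}\v{c}ek \cite{Z79}, which refines the work of Anderson and Klee \cite{AK}: the points where the subdifferential has dimension at least $k$ lie on countably many surfaces of codimension $k$ parametrized by differences of convex functions, and this class of surfaces is optimal. Pavlica \cite{Pav} described exactly the nondifferentiability sets of convex functions on $\R^n$. When only directional differentiability is assumed, the general results we know say that the points of nondifferentiability form a $\sigma$-directionally porous set (see \cite{BC,PZ,Z14}). Such sets can have full Hausdorff dimension.

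In this paper we give the exact answer for directionally differentiable Lipschitz maps. Let $\Sigma_k(f)$ be the set of points where the subspace along which the directional derivative of $f$ is linear has codimension at least $k$. Theorem \ref{main} states that a subset of a separable Banach space equals $\Sigma_k(f)$ for some everywhere directionally differentiable Lipschitz map $f$ if and only if it is an $F_\sigma$ set covered by countably many derivable Lipschitz surfaces of codimension $k$. In finite dimensions, the same holds for semismooth maps and semismooth surfaces.

One part of our argument is classical. Splitting a set into countably many pieces on which the difference quotients behave uniformly is the method of the contingent theorem of Kolmogorov, Verchenko and Roger (see \cite[Chapter IX]{Saks}). It is also the reason for the principle, familiar in geometric measure theory, that uniqueness of blow-ups implies rectifiability of the singular strata. This method produces Lipschitz surfaces, and Example \ref{ex} shows that these form too large a class. What is new here, as far as we know, is that the surfaces can be chosen to inherit the differentiability properties of the map, which makes the converse possible. We obtain them from a min-max formula which commutes with dilations and is controlled by an estimate of metric subregularity type.

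The second section fixes the notation and contains two auxiliary results. The third one is devoted to the covering theorems and to their converse. In the fourth section we apply them to constraint systems and to perturbation maps. Some comments on the scope of the results close the paper.

\section{Preliminaries and tools}

Throughout, $X$ and $Y$ are real Banach spaces, $X$ is separable, and $k$ is an integer with $1\le k\le\dim X$. We write $D(x,r)$ for closed balls, $D_W(x,r)$ for closed balls of a subspace $W$, and $d(x,S)$ for the distance from $x$ to $S$. The Bouligand and the Ursescu tangent cones to $S\subset X$ at $x\in S$ are
\begin{align*}
T_B(S,x)&=\{u\in X\mid \liminf_{t\downarrow0}t^{-1}d(x+tu,S)=0\},\\
T_U(S,x)&=\{u\in X\mid \lim_{t\downarrow0}t^{-1}d(x+tu,S)=0\}.
\end{align*}
If they coincide, $S$ is called derivable at $x$ and their common value is denoted by $T(S,x)$. A set-valued map $G$ is proto-differentiable at a point of its graph $\Gr G$ if $\Gr G$ is derivable there.

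For a Lipschitz map $f:X\to Y$ and $s>0$ we put
\[
\Delta_sf(x)(h):=s^{-1}(f(x+sh)-f(x)),\qquad f'(x;h):=\lim_{s\downarrow0}\Delta_sf(x)(h).
\]
The map is directionally differentiable at $x$ if this limit exists in norm for every $h$. The maps $\Delta_sf(x)$ have a common Lipschitz constant, so the convergence is then uniform on compact sets. If $\dim Y<\infty$, this property is equivalent to the derivability of $\Gr f$ at $(x,f(x))$. When no point is mentioned, all these properties are required at every point.

\begin{df}
(i) For a closed cone $T\subset X$, let $\lin T:=\{e\in X\mid T+e=T\}$. We denote by $\Sigma_k(S)$ the set of points $x\in S$ where $S$ is derivable and $\codim\lin T(S,x)\ge k$.

(ii) If the Lipschitz map $f$ is directionally differentiable at $x$, let
\[
L(f,x):=\{e\in X\mid f'(x;u+e)=f'(x;u)+f'(x;e),\ \forall u\in X\}.
\]
We denote by $\Sigma_k(f)$ the set of such points for which $\codim L(f,x)\ge k$.
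\end{df}

Taking $u=-e$, one gets $f'(x;-e)=-f'(x;e)$ for $e\in L(f,x)$. Both $\lin T$ and $L(f,x)$ are closed additive groups stable under positive scalars, hence closed subspaces. For a directionally differentiable $f$, the set $\Sigma_1(f)$ consists of the points where $f$ is not G\^{a}teaux differentiable.

\begin{df}
A Lipschitz surface of codimension $k$ is a set
\[
M=\{v+w(v)\mid v\in V\},
\]
where $X=V\oplus W$, $V$ is closed, $\dim W=k$ and $w:V\to W$ is Lipschitz. The surface is derivable if $w$ is directionally differentiable or, equivalently, if $M$ is derivable at all its points.
\end{df}

Given such a decomposition, $P$ always stands for the projection onto $W$ along $V$.

Suppose now that $X$ and $Y$ are finite dimensional. A Lipschitz map $f$ is semismooth at $x$ (see \cite{Mif,QS}) if it is directionally differentiable at $x$ and
\begin{equation}\label{ss}
f(y)-f(x)-\nabla f(y)(y-x)=o(\|y-x\|)
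\end{equation}
as $y\to x$ through points of differentiability. The usual formulation with generalized Jacobians follows by taking limits and convex combinations. A surface is called semismooth, or of class $C^{1,1}$, if $w$ has the corresponding property.

\begin{lem}\label{lss}
Let $X,Y$ be finite dimensional and $f:X\to Y$ be Lipschitz with constant $l$. Then (\ref{ss}) holds if and only if for all $R,\varepsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{ss2}
\|\Delta_sf(x)(h)-\Delta_tf(x)(h)\|\le\varepsilon|\log(s/t)|,\quad\forall h\in D(0,R),\ \forall s,t\in(0,\delta).
\end{equation}
Moreover, (\ref{ss2}) is always true for $\varepsilon=2lR$.
\end{lem}

\begin{prf}
If $f$ is differentiable at $y=x+sh$, then
\[
s\frac{d}{ds}\Delta_sf(x)(h)=-s^{-1}\big(f(y)-f(x)-\nabla f(y)(y-x)\big).
\]
Taking $s=\|y-x\|$ shows that (\ref{ss2}) implies (\ref{ss}). By the theorems of Rademacher and Fubini, for almost every $h$ the identity holds for almost every $s$. Integration in $s$ and continuity in $h$ give the other two assertions.
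\end{prf}

The next lemma removes the singularities of a map outside a closed set. It uses the infinite convolution of \cite{FWZ}.

\begin{lem}\label{smooth}
Let $V$ be a separable Banach space, $C\subset V$ be nonempty and closed, and $w$ be a Lipschitz map from $V$ into a finite dimensional space. Then there exist $c>0$ and a Lipschitz map $\widetilde w$, G\^{a}teaux differentiable outside $C$, such that
\begin{equation}\label{quad}
\|\widetilde w(v)-w(v)\|\le c\,d(v,C)^2,\quad\forall v\in V.
\end{equation}
If $\dim V<\infty$, then $\widetilde w$ is $C^\infty$ outside $C$ and is semismooth at every point of $C$ where $w$ is semismooth.
\end{lem}

\begin{prf}
We may suppose $V\ne\{0\}$. Take unit vectors $(a_j)_{j\ge1}$ with dense linear span and independent random variables $\xi_j$ with a common $C^\infty$ density supported in $[-1,1]$. For a map $\varphi$ with Lipschitz constant $l$ and finite dimensional range, put
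\[
\varphi^\delta(v):=\mathbb E\,\varphi\Big(v+\delta\sum_{j}2^{-j}\xi_ja_j\Big).
\]
Then $\varphi^\delta$ has Lipschitz constant $l$ and $\|\varphi^\delta-\varphi\|\le l\delta$. It is $C^\infty$ on every translate of $\operatorname{span}\{a_1,\dots,a_m\}$, for every $m$. Being Lipschitz, it is therefore G\^{a}teaux differentiable.

Let $l$ be a Lipschitz constant of $w$ and $d:=d(\cdot,C)$. Choose a $C^\infty$ function $\beta:\R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. With $\delta_i:=8^{-i}$, define
\[
\chi_i:=\beta(\delta_i^{-1}d^{\delta_i}),\qquad w_i:=w^{\delta_i^2},\qquad \widetilde w:=w_1+\sum_{i\ge1}\chi_i(w_{i+1}-w_i).
\]
One has $\chi_i=1$ where $d\le\delta_i$ and $\chi_i=0$ where $d\ge4\delta_i$. In particular, $\widetilde w=w$ on $C$. The open sets $U_1:=\{d>\delta_1/2\}$ and $U_i:=\{\delta_i/2<d<8\delta_i\}$, $i\ge2$, cover $V\setminus C$, and on $U_i$
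\[
\widetilde w=(1-\chi_i)w_i+\chi_iw_{i+1}.
\]
This gives the differentiability assertions and (\ref{quad}) with $c=4l$. It also gives, on $U_i$,
\begin{equation}\label{grad}
\|\nabla\widetilde w-(1-\chi_i)\nabla w_i-\chi_i\nabla w_{i+1}\|\le2l\|\beta'\|_\infty\delta_i.
\end{equation}
By (\ref{quad}) and (\ref{grad}), the pointwise Lipschitz constants of $\widetilde w$ are uniformly bounded on $V$, so $\widetilde w$ is Lipschitz.

Finally, let $\dim V<\infty$ and let $w$ be semismooth at $x\in C$. By (\ref{quad}), the maps $w$ and $\widetilde w$ have the same values and derivatives at the points of $C$. Hence (\ref{ss}) has to be checked only for $y\in U_i$. There, up to the error (\ref{grad}), which is $O(\|y-x\|)$, the operator $\nabla\widetilde w(y)$ is an average of operators $\nabla w(y')$ with $\|y'-y\|\le\delta_i^2\le4\|y-x\|^2$. Averaging (\ref{ss}) for $w$ over these $y'$ and using (\ref{quad}), we get (\ref{ss}) for $\widetilde w$.
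\end{prf}

\section{General results on singular points of sets and maps}

We begin with the covering by Lipschitz surfaces. The proof follows the classical decomposition method, and shows that neither compactness nor closedness is needed.

\begin{pr}\label{lip}
For every $S\subset X$, the set $\Sigma_k(S)$ is covered by countably many Lipschitz surfaces of codimension $k$.
\end{pr}

\begin{prf}
Fix a countable dense set $X_0\subset X$. Consider the quadruples $(U,U',\eta,r)$, where $U,U'\subset X_0$ are finite and $\eta,r>0$ are rational. Call such a quadruple admissible if there is a $k$-dimensional subspace $W$ whose unit vectors are all within $2\eta$ of $(U'-U)\cup(U-U')$. To it we attach the set $E$ of the points $x\in S$ such that
\[
d(x+tu,S)\le\eta t,\quad d(x+tu',S)\ge4\eta t,\quad\forall u\in U,\ \forall u'\in U',\ \forall t\in(0,r].
\]

These countably many sets cover $\Sigma_k(S)$. Indeed, let $x\in\Sigma_k(S)$, $T:=T(S,x)$, and take a $k$-dimensional $W$ with $W\cap\lin T=\{0\}$. The function $p(h):=\liminf_{t\downarrow0}t^{-1}d(x+th,S)$ is $1$-Lipschitz and vanishes exactly on $T$. For every unit vector $e\in W$ there exist $u\in T$ and a sign such that $p(u\pm e)>0$. By compactness of the unit sphere of $W$, one can achieve $p(u\pm e)>6\eta$ with a rational $\eta>0$ independent of $e$. Let $e$ run through a finite $\eta/2$-net of this sphere, and approximate the vectors $u$ and $u\pm e$, within $\eta/2$, by elements of $X_0$. The approximations form $U$ and $U'$, respectively. Since $T=T_U(S,x)$, for small $r$ we get an admissible quadruple with $x\in E$.

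Now let $x,y\in E$ with $0<t:=\|y-x\|\le r$, and put $e:=t^{-1}(y-x)$. Comparing $d(x+tu',S)$ with $d(y+tu,S)$, and then exchanging $x$ and $y$, we get $\|u'-u\pm e\|\ge3\eta$ for all $u\in U$, $u'\in U'$. So $e$ is at distance at least $\eta$ from the unit sphere of $W$, whence $d(e,W)\ge\eta/2$. Choosing a closed complement $V$ of $W$, we obtain
\[
\|(y-Py)-(x-Px)\|\ge\tfrac{\eta}{2}\|y-x\|.
\]
Thus every subset of $E$ of diameter at most $r$ is the graph of a Lipschitz map from a subset of $V$ into $W$. This map extends to $V$, coordinate by coordinate. By separability, $E$ is a countable union of such subsets.
\end{prf}

The next result is the core of the paper. We say that $f$ has quadratic remainder at $x$ if $f(x+h)-f(x)-f'(x;h)=O(\|h\|^2)$ as $h\to0$.

\begin{thm}\label{key}
Let $f:X\to Y$ be Lipschitz and directionally differentiable at every point of a closed set $A\subset X$. Then $A\cap\Sigma_k(f)$ is a countable union of closed sets $E$, each contained in a derivable surface $M=\{v+w(v)\mid v\in V\}$ of codimension $k$ with the following properties.

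(i) For every $x\in E$ one has $L(f,x)\subset T(M,x)$, with equality if $\codim L(f,x)=k$.

(ii) If $X,Y$ are finite dimensional and $f$ is semismooth at every point of $A$, then $M$ is semismooth.

(iii) If $f$ has quadratic remainder at $v+w(v)\in E$, then $w$ has quadratic remainder at $v$.
\end{thm}

\begin{prf}
We may suppose that $f$ is $1$-Lipschitz.

\emph{Step 1: the decomposition.} Let $x_0\in A\cap\Sigma_k(f)$, $g:=f'(x_0;\cdot)$, and take a $k$-dimensional subspace $W$ with $W\cap L(f,x_0)=\{0\}$. By compactness of the unit sphere of $W$, there exist a finite set $U\subset X$ and $\eta>0$ such that
\begin{equation}\label{nonadd}
\max_{u\in U}\|g(u+e)-g(u)-g(e)\|\ge5\eta,\quad\forall e\in W,\ \|e\|=1.
\end{equation}
The set $Q:=(U\cup\{0\})+D_W(0,1)$ is compact. For $r>0$ consider the closed set
\[
E_r:=\{x\in A\mid\|\Delta_tf(x)(q)-g(q)\|\le\eta,\ \forall q\in Q,\ \forall t\in(0,r]\}.
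\]
If $x\in E_r$, then (\ref{nonadd}) holds for $f'(x;\cdot)$ with $2\eta$ instead of $5\eta$. Hence $E_r\subset\Sigma_k(f)$. On the other hand, every $x\in A$ with
\begin{equation}\label{nbh}
\max_{q\in Q}\|f'(x;q)-g(q)\|<\eta
\end{equation}
belongs to $E_{1/m}$ for some integer $m$.

The maps $f'(x;\cdot)$ are $1$-Lipschitz and take their values in the separable space $\operatorname{cl}\operatorname{span}f(X)$. For such maps, uniform convergence on compact sets is the same as pointwise convergence on a countable dense set, so this topology has a countable base. Condition (\ref{nbh}) defines an open neighborhood of $g$. By the Lindel\"{o}f property, countably many points $x_0$ suffice for the corresponding sets $E_{1/m}$ to cover $A\cap\Sigma_k(f)$.

Fix one of these sets $E_r$ and a closed complement $V$ of $W$. Letting $a$ run through a countable dense subset of $W$, it is enough to treat a nonempty set of the form
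\[
E:=\{x\in E_r\mid\|Px-a\|\le r/4\}.
\]

\emph{Step 2: a subregularity estimate.} For $y\in X$ define
\[
\rho(y):=\max_{q\in Q,\ 0\le t\le r}\big(\|f(y+tq)-f(y)-tg(q)\|-2\eta t\big).
\]
This function is nonnegative, $2$-Lipschitz, and vanishes on $E$. We claim that
\begin{equation}\label{sub}
\rho(x+z)\ge\eta\|z\|,\quad\forall x\in E,\ \forall z\in D_W(0,r).
\end{equation}
Write $z=te$ with $\|e\|=1$, and take $u\in U$ attaining the maximum in (\ref{nonadd}). Then
\begin{align*}
t\big(g(u+e)-g(u)-g(e)\big)={}&[f(x+z+tu)-f(x+z)-tg(u)]\\
&+[f(x+te)-f(x)-tg(e)]\\
&-[f(x+t(u+e))-f(x)-tg(u+e)].
\end{align*}
The first bracket has norm at most $\rho(x+z)+2\eta t$, and each of the other two has norm at most $\eta t$. So $5\eta t\le\rho(x+z)+4\eta t$, which is (\ref{sub}).

\emph{Step 3: the surface.} Let $\lambda_1,\dots,\lambda_k$ be a basis of $W^*$ consisting of functionals of norm one, and let $K:=2/\eta$. Define $w:V\to W$ by its coordinates $w_j:=\lambda_j\circ w$, as follows:
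\[
w_j(v):=\min_{z\in D_W(a,r/2)}\big(\lambda_j(z)+K\rho(v+z)\big).
\]
The map $w$ is Lipschitz. Let $x=v+z_0\in E$, with $v\in V$, $z_0\in W$. By (\ref{sub}),
\begin{equation}\label{sharp}
\lambda_j(z)+K\rho(v+z)\ge\lambda_j(z_0)+\|z-z_0\|,\quad\forall z\in D_W(a,r/2),
\end{equation}
with equality at $z_0$. Hence $w(v)=z_0$, so $E$ lies on the surface defined by $w$.

\emph{Step 4: the difference quotients.} Keep $x=v+z_0\in E$ fixed and write $f_s:=\Delta_sf(x)$. For $p\in X$, the substitution $t=s\tau$ gives
\begin{equation}\label{rho}
s^{-1}\rho(x+sp)=\max_{q\in Q,\ 0\le\tau\le r/s}\big(\|f_s(p+\tau q)-f_s(p)-\tau g(q)\|-2\eta\tau\big).
\end{equation}
Since $x\in E_r$, we have $\|f_s(\tau q)-\tau g(q)\|\le\eta\tau$. The expression being maximized is therefore at most $2\|p\|-\eta\tau$, and it is zero for $\tau=0$. Consequently, as soon as $sK\|p\|\le r$, the range of $\tau$ in (\ref{rho}) can be replaced by $[0,K\|p\|]$, which does not depend on $s$.

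Next, let $h\in V$, $\|h\|\le1$. The substitution $z=z_0+s\zeta$ gives
\begin{equation}\label{wq}
\Delta_sw_j(v)(h)=\min_{\zeta}\big(\lambda_j(\zeta)+Ks^{-1}\rho(x+s(h+\zeta))\big),
\end{equation}
where $\zeta\in W$ is subject to $z_0+s\zeta\in D_W(a,r/2)$. By (\ref{sharp}) and the Lipschitz property of $\rho$, the expression being minimized is at least $\|\zeta\|-2K$, and it is at most $2K$ for $\zeta=0$. As soon as $4Ks\le r/4$, the range of $\zeta$ can thus be replaced by $D_W(0,4K)$.

For small $s$, formulas (\ref{rho}) and (\ref{wq}) express $\Delta_sw_j(v)(h)$ as a min-max over fixed sets, in which $s$ appears only through $f_s$. Hence there is $s_0>0$, independent of $h$, such that
\begin{equation}\label{inherit}
|\Delta_sw_j(v)(h)-\Delta_tw_j(v)(h)|\le2K\max_{p\in Q_h}\|f_s(p)-f_t(p)\|,\quad\forall s,t\in(0,s_0),
\end{equation}
where
\[
Q_h:=h+D_W(0,4K)+[0,K(1+4K)]\,Q.
\]
Each $Q_h$ is compact, so the right-hand side of (\ref{inherit}) tends to zero as $s,t\downarrow0$. Thus $w$ is directionally differentiable at $v$.

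Moreover, all the sets $Q_h$ lie in one ball. Under the assumptions of (ii), inequality (\ref{inherit}) and Lemma \ref{lss} show that $w$ is semismooth at $v$. Letting $t\downarrow0$ in (\ref{inherit}) gives (iii).

\emph{Step 5: tangency.} The two formulas of Step 4 pass to the limit, together with the estimates which restrict $\tau$ and $\zeta$. We get
\begin{align*}
\rho'(x;p)&=\max_{q\in Q,\ \tau\ge0}\big(\|f'(x;p+\tau q)-f'(x;p)-\tau g(q)\|-2\eta\tau\big),\\
w_j'(v;h)&=\min_{\zeta\in W}\big(\lambda_j(\zeta)+K\rho'(x;h+\zeta)\big).
\end{align*}
Let $e\in L(f,x)$. The first formula shows that $\rho'(x;p+e)=\rho'(x;p)$ for all $p$. Replacing $\zeta$ by $\zeta+Pe$ in the second one, we obtain
\[
w_j'(v;e-Pe)=\lambda_j(Pe)+w_j'(v;0)=\lambda_j(Pe).
\]
So $e$ belongs to the tangent cone $\{h+w'(v;h)\mid h\in V\}$. If $\codim L(f,x)=k$, then $X=L(f,x)\oplus W$ and the vectors $e-Pe$ fill $V$. This gives the equality in (i).

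\emph{Step 6: the other points of the surface.} Apply Lemma \ref{smooth} to $w$ and to the closed set $C:=\{v\in V\mid v+w(v)\in E\}$. The map $\widetilde w$ keeps, at the points of $C$, all the properties proved above. Outside $C$ it is G\^{a}teaux differentiable, and $C^\infty$ if $\dim X<\infty$. The surface defined by $\widetilde w$ is the required one.
\end{prf}

\begin{rmk}
The set $E_r$ is defined with the constant $\eta$, while $\rho$ uses $2\eta$. This gap eliminates the large scales from (\ref{rho}). Compactness is used only for subsets of finite dimensional subspaces.
\end{rmk}

We can now state the main result.

\begin{thm}\label{main}
Let $X$ be a separable Banach space and $E\subset X$. The following assertions are equivalent.

(i) $E=\Sigma_k(f)$ for some directionally differentiable Lipschitz map $f$ from $X$ into a Banach space $Y$.

(ii) $E=\Sigma_k(f)$ for some directionally differentiable Lipschitz function $f:X\to\R$ which is G\^{a}teaux differentiable outside $E$.

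(iii) $E$ is an $F_\sigma$ set and is covered by countably many derivable surfaces of codimension $k$.

\noindent If $\dim X<\infty$, the equivalence remains true when the maps and the surfaces are required to be semismooth and $Y$ is required to be finite dimensional.
\end{thm}

\begin{prf}
The implication (ii)$\Rightarrow$(i) is obvious, and (i)$\Rightarrow$(iii) is Theorem \ref{key} for $A=X$.

Assume (iii). Since surfaces are closed, $E$ is a countable union of nonempty closed sets $A_i$, each contained in a derivable surface with data $V_i,W_i,P_i,w_i$. Let $f_i$ be obtained by applying Lemma \ref{smooth}, on $X$ and with $C=A_i$, to the function
\[
x\mapsto\|P_ix-w_i(x-P_ix)\|.
\]
Then $f_i$ is Lipschitz and G\^{a}teaux differentiable outside $A_i$. For $x\in A_i$,
\[
f_i'(x;h)=\|P_ih-w_i'(x-P_ix;h-P_ih)\|\ge0,
\]
and this equals $\|h\|$ when $h\in W_i$. Choose $c_i>0$ such that $c_if_i$ has Lipschitz constant $2^{-i}$, and put
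\[
f:=\sum_ic_i(f_i-f_i(0)).
\]
By dominated convergence, $f$ is directionally differentiable and $f'(x;h)=\sum_ic_if_i'(x;h)$.

If $x\notin E$, all the terms are linear in $h$, so $f$ is G\^{a}teaux differentiable at $x$. If $x\in A_i$, every term is either linear or nonnegative, whence
\[
f'(x;e)+f'(x;-e)\ge2c_i\|e\|,\quad\forall e\in W_i.
\]
Therefore $W_i\cap L(f,x)=\{0\}$ and $x\in\Sigma_k(f)$. This proves (ii).

In the semismooth case, every $f_i$ is semismooth by Lemmas \ref{lss} and \ref{smooth}. So the partial sums of the series satisfy (\ref{ss2}) for every $\varepsilon>0$. The remainder after $m$ terms satisfies it with $\varepsilon=2^{1-m}R$. Hence $f$ is semismooth.
\end{prf}

The next example shows that derivability of the surfaces is a real restriction, and that it cannot be strengthened to differentiability.

\begin{examp}\label{ex}
Let $\varphi(s):=s\sin(\log|s|)$, $\varphi(0):=0$, let $(s_j)$ enumerate the rationals, and put
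\[
w(s):=\sum_j2^{-j}\big(\varphi(s-s_j)-\varphi(-s_j)\big).
\]
This Lipschitz function is differentiable at every irrational point and has no one-sided derivative at any rational point. Let $\Gamma\subset\R^2$ be its graph. If a derivable curve $M$ contained an open subarc of $\Gamma$, that subarc would also be open in $M$, because $M$ is homeomorphic to $\R$. Then $\Gamma$ would be derivable above some rational point, which is false. So every derivable curve meets $\Gamma$ in a closed nowhere dense subset of $\Gamma$. By Theorem \ref{main}, every directionally differentiable Lipschitz map on $\R^2$ is differentiable on a residual subset of $\Gamma$.

On the other hand, let $w$ be convex and Lipschitz, with a dense set of corners. Its graph is the nondifferentiability set of the semismooth function $(s,t)\mapsto|t-w(s)|$. By the same Baire argument, it cannot be covered by countably many differentiable Lipschitz curves.
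\end{examp}

For sets, Theorem \ref{key} takes the following form. It applies in particular to the closed graphs of proto-differentiable set-valued maps between finite dimensional spaces.

\begin{cor}\label{sets}
Let $S\subset\R^n$ be closed and derivable at all its points. Then $\Sigma_k(S)$ is an $F_\sigma$ set covered by countably many derivable surfaces $M_i$ of codimension $k$. Every $x\in S$ with $\dim\lin T(S,x)=n-k$ lies on some $M_i$ such that $T(M_i,x)=\lin T(S,x)$.
\end{cor}

\begin{prf}
Let $f:=d(\cdot,S)$. In $\R^n$, convergence of sets is equivalent to pointwise convergence of their distance functions \cite[Corollary 4.7]{RW}. So $f'(x;u)=d(u,T(S,x))$ for $x\in S$. This function is nonnegative and is odd on $L(f,x)$, hence it vanishes there. It follows that $L(f,x)=\lin T(S,x)$. Now apply Theorem \ref{key} with $A=S$.
\end{prf}

\begin{rmk}
Every derivable surface $M$ of codimension $k$ occurs in this situation, since $M$ is closed and derivable and $\Sigma_k(M)=M$.
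\end{rmk}

A second-order assumption, satisfied for instance by strongly semismooth maps, yields smooth surfaces. The use of Whitney's extension theorem for such a purpose is standard in free boundary problems (see \cite{Caf}).

\begin{cor}
Let $f:\R^n\to\R^m$ be Lipschitz and directionally differentiable, with quadratic remainder at every point. Then $\Sigma_k(f)$ is covered by countably many $C^{1,1}$ surfaces of codimension $k$.
\end{cor}

\begin{prf}
A $C^{1,1}$ surface of codimension $j\ge k$ is contained in one of codimension $k$. So it is enough to cover, for each $j\ge k$, the points where $\codim L(f,x)=j$. Apply Theorem \ref{key} with $j$ instead of $k$. If such a point is $v+w(v)\in E$, then $w'(v;\cdot)$ is linear and $w$ has quadratic remainder at $v$. As $w$ is Lipschitz, there is an integer $N$ such that $\|v\|\le N$ and
\[
\|w(v+h)-w(v)-w'(v;h)\|\le N\|h\|^2,\quad\forall h\in V.
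\]
Let $v_1,v_2$ be two such points with the same $N$, and let $\delta:=\|v_1-v_2\|$. Their affine approximations differ by at most $5N\delta^2$ on $D_V(v_1,\delta)$, so the linear parts differ by at most $5N\delta$. These are the hypotheses of the $C^{1,1}$ extension theorem \cite[Chapter VI, Theorem 4]{St}. It provides a Lipschitz map of class $C^{1,1}$ which agrees with $w$ at all these points.
\end{prf}

\section{Singular points of constraint systems and perturbation maps}

Consider first the set $S=D\cap f^{-1}(E)$, where $D\subset X$ and $E\subset Y$ are closed and derivable and $f$ is continuously differentiable. Suppose that $(x,y)\mapsto f(x)-y$ is metrically subregular with respect to $D\times E$ at each of its zeros in $D\times E$. By \cite[Theorem 3.1]{DS}, the set $S$ is derivable and
\[
T(S,x)=T(D,x)\cap\nabla f(x)^{-1}(T(E,f(x))).
\]
Hence Proposition \ref{lip} and, if $\dim X<\infty$, Corollary \ref{sets} apply to $S$, and its strata are expressed through the initial data. For nonsmooth equations one has the following substitute for the implicit function theorem.

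\begin{thm}\label{level}
Let $f:X\to\R^m$ be Lipschitz. Suppose that at every $x\in f^{-1}(0)$ the map $f$ is directionally differentiable and $f'(x;\cdot)$ is onto. Then $f^{-1}(0)$ is covered by countably many derivable surfaces of codimension $m$.
\end{thm}

\begin{prf}
Put $A:=f^{-1}(0)$ and $\varphi:=(f,\|f\|)$. For $x\in A$ one has $\varphi'(x;\cdot)=(f'(x;\cdot),\|f'(x;\cdot)\|)$. If $e\in L(\varphi,x)$, then $\|f'(x;-e)\|=-\|f'(x;e)\|$, so $f'(x;e)=0$ and $f'(x;u+e)=f'(x;u)$ for all $u$. Thus $f'(x;\cdot)$ induces a Lipschitz map from $X/L(\varphi,x)$ onto $\R^m$. Lipschitz maps do not increase Hausdorff dimension, so $A\subset\Sigma_m(\varphi)$. Theorem \ref{key} ends the proof.
\end{prf}

\begin{rmk}
If $\dim X<\infty$, the surjectivity of $f'(x;\cdot)$ follows from the metric regularity of $f$ around $x$. Directional differentiability cannot be dropped: Cs\"{o}rnyei \cite{Cs} constructed a Lipschitz map from $\R^3$ to $\R^2$, open at a linear rate everywhere, which vanishes on a plane.
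\end{rmk}

We turn to perturbation maps, such as the solution map
\[
G(z)=\{y\mid z\in F(y)+K(y)\}
\]
of a generalized equation. Results of Rademacher type concern almost every single value of the parameter. The codimension estimates above control all the members of a family at once. Recall that a Borel subset of $X$ is Haar null if some Borel probability measure vanishes on all its translates. Countable unions of such sets are Haar null \cite{Chr}, and in $\R^n$ they are the Lebesgue null Borel sets. We call a set negligible if it is contained in a set which is both meager and Haar null.

\begin{thm}\label{trans}
Let $\gamma:\R^d\to X$ be locally Lipschitz, with $d<\dim X$.

(i) If $G:X\to Y$ is Lipschitz and directionally differentiable, then for every $z$ outside a negligible set
\[
\codim L(G,z+\gamma(s))\le d,\quad\forall s\in\R^d.
\]

(ii) If $X=\R^n$ and $G:\R^n\rightrightarrows\R^m$ is proto-differentiable at all the points of its graph, then for every $z$ outside a negligible set
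\[
\dim\lin T(\Gr G,(z+\gamma(s),y))\ge n-d,\quad\forall s\in\R^d,\ \forall y\in G(z+\gamma(s)).
\]
\end{thm}

\begin{prf}
(i) By Theorem \ref{key}, it is enough to show that $N:=M-\gamma(I)$ is negligible when $M$ is a Lipschitz surface of codimension $d+1$ and $I\subset\R^d$ is a compact cube. The set $N$ is closed. For $v\in V$ and $\zeta\in W$, one has $v+\zeta\in N$ if and only if
\[
\zeta=w(v+\gamma(s)-P\gamma(s))-P\gamma(s)\quad\text{for some }s\in I.
\]
So every section of $N$ parallel to $W$ is a Lipschitz image of $I$, and has measure zero in the $(d+1)$-dimensional space $W$. Hence $N$ is Haar null and has empty interior.

(ii) By Proposition \ref{lip}, the points of $\Gr G$ where the inequality fails lie on countably many Lipschitz images of $\R^{n-d-1}$. The exceptional vectors $z$ therefore lie on countably many Lipschitz images of compact cubes of dimension $n-1$. These images are compact null subsets of $\R^n$.
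\end{prf}

\begin{rmk}
For $d=1$, assertion (i) says that at every point of a generic translate of a curve the derivative has the form $h\mapsto Ah+|x^*(h)|b$, where $A$ is a bounded linear operator, $x^*\in X^*$ and $b\in Y$.
\end{rmk}

In infinite dimensions the conclusion can be stronger. Let $\Omega\subset\R^N$ be open and bounded, $\psi\in H:=H_0^1(\Omega)$, and $K:=\{y\in H\mid y\ge\psi\text{ a.e.}\}$. For $z\in H^{-1}(\Omega)$, let $G(z)$ be the solution of the obstacle problem
\[
z\in-\Delta y+N(K,y),
\]
where $N(K,\cdot)$ is the normal cone of convex analysis. We use quasi-continuous representatives, and write q.e. for ``outside a set of zero capacity''.

We need the following facts, due to Mignot \cite{Mig} (see also \cite[Section 6.4]{BS}). The map $G$ is Lipschitz and directionally differentiable. The functional $\mu:=-\Delta G(z)-z$ is given by integration against a nonnegative measure, which vanishes on the sets of zero capacity and is concentrated on $I:=\{G(z)=\psi\}$. If $H^{-1}(\Omega)$ is identified with $H$ by means of $-\Delta$, then $G'(z;\cdot)$ is the metric projection $\Pi_C$ onto the closed convex cone
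\[
C:=\Big\{v\in H\ \Big|\ v\ge0\text{ q.e. on }I,\ \int v\,d\mu=0\Big\}.
\]

\begin{thm}
In the above notation, let $N\ge2$. Then, for every $k$, the points where $G$ is not G\^{a}teaux differentiable are covered by countably many derivable surfaces of codimension $k$. For every $d$ and every locally Lipschitz $\gamma:\R^d\to H^{-1}(\Omega)$, there is a negligible set such that, for $z$ outside it, $G$ is G\^{a}teaux differentiable at $z+\gamma(s)$ for all $s\in\R^d$.
\end{thm}

\begin{prf}
In view of Theorems \ref{main} and \ref{trans}, it suffices to show that $\Sigma_1(G)\subset\Sigma_k(G)$ for every $k$.

Let $z\in\Sigma_1(G)$. Then $C$ is not a subspace, so there is $v\in C$ such that $J:=I\cap\{v>0\}$ has positive capacity. Since $N\ge2$, points have zero capacity. By countable subadditivity, there are infinitely many points of $\Omega$ all of whose neighborhoods meet $J$ in a set of positive capacity. Hence we can find disjoint open balls $B_1,\dots,B_k$, with closures in $\Omega$, such that every $B_i\cap J$ has positive capacity.

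Take smooth functions $\chi_i\ge0$ which are positive exactly on $B_i$. Since $v=0$ $\mu$-a.e., the functions $\chi_iv$ belong to $C$. No nontrivial linear combination of them vanishes q.e. on $I$. So their span $W$ has dimension $k$ and meets $C\cap(-C)$ only at zero.

Let $e\in W\cap L(G,z)$ and $p:=\Pi_C(e)$. Then $\Pi_C(-e)=-p$. It follows that $p\in C\cap(-C)$ and that both $e-p$ and $p-e$ belong to the polar of $C$. Thus $e-p$ is orthogonal to $\operatorname{span}C$, a space which contains it. Therefore $e=p\in W\cap C\cap(-C)=\{0\}$, and $z\in\Sigma_k(G)$.
\end{prf}

\section{Concluding remarks}

Derivability enters the calculus of tangent sets as a pointwise assumption. We have seen that, when it holds everywhere, it forces a countable decomposition into pieces of surfaces of the expected dimension, with no convexity or definability. For Lipschitz maps on separable Banach spaces, and for closed sets in finite dimensions, the surfaces are themselves derivable. For Lipschitz maps this describes each of the sets $\Sigma_k$ exactly.

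The decomposition is not locally finite in general, since Theorem \ref{main} allows dense singular sets. For general derivable sets in infinite dimensions we have obtained only Lipschitz surfaces, because our construction needs a directionally differentiable distance function. We have also left open whether second-order derivability in the sense of \cite{DS} passes to the surfaces.

\end{document}
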